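# Understanding the limits of importance weighting for margin maximization in deep networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ye and Ruan (2021) show that importance weights leave the limiting margin of a weakly regularized network unchanged. They argue that well-chosen weights reach that margin sooner, and ask which weights are optimal. We determine how large the speed-up can be. For every bias-free ReLU architecture and almost every dataset it separates, the max-margin problem has a unique dual vector $p^*$, and the relative margin gap at regularization strength $\lambda$ is

$$\frac{D_\infty(p^*\|w)-D_{\mathrm{KL}}(p^*\|w)+o(1)}{\log(1/\lambda)}.$$

The optimal bounded weights are a clipped copy of $p^*$. When no support vector is clipped, the gap becomes polynomial in $\lambda$. Weights computed from the oracle margin have the same constant as uniform weights. The optimal constant is also a lower bound for gradient descent with arbitrary bounded adaptive weights. Finally, we construct $n$ samples on which no positive weights improve on uniform weights, even though the constant is $(1-o(1))\log n$, the worst that uniform weights can have.

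## 1 Introduction

Importance weighting is used both to correct distribution shift and to direct training toward hard examples. Byrd and Lipton (2019) observed that its effect on deep networks fades after the training data are separated. Xu et al. (2021) explain this through margin maximization and propose that the weights govern the *speed* of convergence. Their bound for linear predictors contains the term $(\log n+D_{\mathrm{KL}}(p^*\|w))/\log t$, where $p^*$ solves the dual of the hard-margin SVM. They therefore recommend weights inverse to the margin. They leave open how to choose weights optimally, what a learned weighting model can contribute, and how weights interact with regularization.

Sharp rates are available mainly for linear predictors. Soudry et al. (2018) identify the limiting residual of gradient descent when the support vectors span the data, and in that setting the constant studied below can be read off their formula. Ji and Telgarsky (2021) and Wang et al. (2024) prove $1/\log t$ lower bounds on the directional error without weights. Zhai et al. (2023) and Baek et al. (2025) show that changing weights preserve the limit of linear or linearized models. For nonlinear networks, Wei et al. (2019), Lyu and Li (2020) and Schechtman and Schreuder (2025) prove convergence of the margin. The closest nonlinear lower bound we know is that of Smorodinsky et al. (2026), which concerns the input-space margin of two neurons trained on two samples.

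These results do not say how much weighting can help a deep network. Its max-margin problem is nonconvex and nonsmooth, and may have a continuum of solutions, so it is not even clear what should replace $p^*$. We make three contributions.

- We find the exact leading term of the margin gap for all depths and widths and almost all data. This yields the optimal weights in closed form.
- We prove a lower bound with the same constant for gradient descent, allowing any rule for updating bounded weights.
- We construct data on which no weighting improves the constant, because the regularized network moves to the solution whose dual is farthest from the weights.

Section 2 introduces the dual vector. Sections 3 and 4 treat generic and worst-case data, and Section 5 gives further consequences. Proofs are in the appendix.

## 2 Preliminaries

Let $f(\theta,x)=W_H\sigma(W_{H-1}\cdots\sigma(W_1x))$ be a ReLU network of depth $H\ge1$ and arbitrary widths. For samples $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$, write

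$$q_i(\theta)=y_if(\theta,x_i),\qquad \gamma(\theta)=\min_iq_i(\theta),\qquad \tilde\gamma(\theta)=\gamma(\theta)/\|\theta\|^H .$$

We assume $\gamma^*:=\max\tilde\gamma>0$ and study $\operatorname{gap}(\theta):=1-\tilde\gamma(\theta)/\gamma^*$. The loss $\ell$ is exponential or logistic. For fixed $r>0$, the objective is

$$L_\lambda(\theta;w)=\frac1n\sum_iw_i\,\ell(q_i(\theta))+\lambda\|\theta\|^r,$$

and $\theta_\lambda(w)$ denotes any global minimizer. We put $\Lambda=\log(1/\lambda)$. The probability simplex is $\Delta_n$, the projection onto $u^\perp$ is $P_u$, and $\partial$ is the Clarke subdifferential. The share of sample $i$ in the gradient is

$$\pi_i=\frac{w_i|\ell'(q_i(\theta))|}{\sum_jw_j|\ell'(q_j(\theta))|}.$$

**The dual vector of a network.** For $b\in\mathbb R^n_{>0}$, call $(u,\Gamma,\mu)$ a *KKT triple at $b$* if $\|u\|=1$, $\Gamma>0$, $\mu\in\Delta_n$, and:

- **K1.** $q_i(u)\ge\Gamma b_i$ for all $i$, with equality whenever $\mu_i>0$.
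- **K2.** $P_u\sum_i\mu_ig_i=0$ for some $g_i\in\partial q_i(u)$.

By Clarke's multiplier rule, every unit maximizer of $\min_iq_i(u)/b_i$ belongs to such a triple.

The data are *regular* if, for $b$ near $\mathbf 1$, the pairs $(\Gamma,\mu)$ occurring in KKT triples form finitely many branches $(\Gamma_k(b),\mu^k(b))$, where $\Gamma_1>\dots>\Gamma_K$ are $C^2$, each $\mu^k$ has constant support, and

$$\nabla\log\Gamma_k(b)=-\mu^k(b)/\langle\mu^k(b),b\rangle. \tag{1}$$

We then write $\gamma_k=\Gamma_k(\mathbf 1)$, $p^k=\mu^k(\mathbf 1)$ and $p^*=p^1$. Thus $\gamma_1=\gamma^*$, and all max-margin networks share the dual $p^*$.

**Proposition 1.** *For any separable data, the rescaled data $(x_i/b_i,y_i)$ are regular for all $b$ outside a nowhere dense semialgebraic set. In particular, almost every separable dataset is regular.*

This follows the tradition of generic optimality conditions (Spingarn and Rockafellar, 1979; Drusvyatskiy et al., 2016) and nonsmooth Sard theorems (Bolte et al., 2007). Only the input lengths are perturbed, and the primal solutions need not be isolated.

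**The mismatch between weights and dual.** For $p\in\Delta_n$ with support $S$ and $w\in\mathbb R^n_{>0}$, define

$$\kappa(p,w)=\max_{j\in S}\log\frac{p_j}{w_j}-\sum_{i\in S}p_i\log\frac{p_i}{w_i}=D_\infty(p\|w)-D_{\mathrm{KL}}(p\|w).$$

This quantity is nonnegative and unchanged by rescaling $w$. It vanishes exactly when $w$ is proportional to $p$ on $S$.

## 3 Importance weighting for generic data

In this section the data are regular and the weights lie in $[1/M,M]^n$. Implicit constants may depend on the data, the architecture, $r$, $M$ and other fixed parameters, but not on $w$.

### 3.1 The weights determine the exact rate under weak regularization

By a subgradient of $L_\lambda$ we mean a vector $\frac1n\sum_iw_i\ell'(q_i)g_i+\lambda r\|\theta\|^{r-2}\theta$ with $g_i\in\partial q_i(\theta)$. We call $\theta$ *$\delta$-stationary* if some subgradient has norm at most $\delta\lambda r\|\theta\|^{r-1}$. Since training may miss the global minimum, we state the result for such points as well.

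**Theorem 1.** *Fix $\gamma_0>0$. There is $c>0$ such that the following holds for all sufficiently small $\lambda>0$ and $\delta\ge0$. If $\theta$ is $\delta$-stationary, $\gamma(\theta)\ge1$ and $\tilde\gamma(\theta)\ge\gamma_0$, then for some $k$,*

$$1-\frac{\tilde\gamma(\theta)}{\gamma_k}=\frac{\kappa(p^k,w)}{\Lambda}\left(1+O\!\left(\frac{\log\Lambda}{\Lambda}\right)\right)+O\big((\lambda+\delta)^c\big), \tag{2}$$

$$\|\pi-p^k\|=O\big(\kappa(p^k,w)/\Lambda+(\lambda+\delta)^c\big). \tag{3}$$

*Global minimizers satisfy (2) and (3) with $k=1$ and $\delta=0$.*

For fixed weights there is no intermediate rate. The gap of $\theta_\lambda(w)$ is either $\Theta(1/\Lambda)$ or $O(\lambda^c)$. Choosing weights therefore reduces to minimizing $\kappa$.

**Proposition 2.**

1. *Let $w^\dagger_i(p)=\max\{Mp_i/p_{\max},\,1/M\}$. Then $w^\dagger(p)$ minimizes $\kappa(p,\cdot)$ over $[1/M,M]^n$, with value*
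$$\kappa_M(p):=\sum_{i\in S}p_i\log_+\frac{p_{\max}}{M^2p_i}\le\log\Big(1+\frac n{M^2}\Big).$$
2. *If $w_i=\phi(q_i(u^*))$ for a max-margin network $u^*$ and any positive function $\phi$, then $\kappa(p^*,w)=\kappa(p^*,\mathbf 1)$.*
3. *Suppose $H\ge2$ and both labels occur. Then $\kappa(p^*,w)>0$ for all $w$ outside a proper linear subspace, and for all but at most one ratio of class weights. If $H=2$, then for each fixed $w$ it is positive for almost every separable dataset.*

The oracle margin is thus the wrong statistic for this purpose. It takes one value on all support vectors, and the leading term depends only on how these are weighted against each other. Inverse-margin weights may help early in training, but they do not change the leading term.

The acceleration also occurs in training time. Put $\gamma_2=0$ if $K=1$.

**Corollary 1.** *Fix $\zeta\in(0,1)$ and a unit vector $u_0$ with $\gamma(u_0)>\gamma_2$. Run subgradient flow on $L_\lambda$ with $\lambda=T^{-(1-\zeta)}$, starting at $(\Lambda/\gamma(u_0))^{1/H}u_0$. There is $c'>0$ such that, for large $T$, some $t\le T$ satisfies*

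$$\operatorname{gap}(\theta(t))\le\frac{(1+o(1))\,\kappa(p^*,w)}{(1-\zeta)\log T}+O(T^{-c'}).$$

In particular, weight decay and weights proportional to $p^*$ on its support give a polynomial rate.

### 3.2 Adaptive weights cannot improve the optimal constant

Consider gradient descent with optional weight decay,

$$\theta_{t+1}=(1-\nu_t)\theta_t-\frac{\eta_t}n\sum_iw_i^{(t)}\ell'(q_i(\theta_t))\,g_{i,t},\qquad g_{i,t}\in\partial q_i(\theta_t), \tag{4}$$

where the step sizes $\eta_t>0$ are bounded and $0\le\nu_t\le1/2$. The sequence $w^{(t)}\in[1/M,M]^n$ is arbitrary. It may come from a curriculum, a jointly trained model or an oracle.

**Theorem 2.** *Every run of (4) with $\|\theta_t\|\to\infty$ satisfies*

$$\limsup_{t\to\infty}\ \operatorname{gap}(\theta_t)\log t\ \ge\ \kappa_M(p^*).$$

*If $w^{(t)}\to w$, the right side can be replaced by $\kappa(p^*,w)$.*

If two nonzero entries of $p^*$ differ by a factor greater than $M^2$, no weighting rule achieves $o(1/\log t)$. Taking $M=1$ gives a lower bound for ordinary gradient descent at any depth and width, which is positive unless all nonzero entries of $p^*$ are equal.

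## 4 Importance weighting for worst-case data

On regular data, weights with a large enough range remove the logarithmic term. Without regularity, even full knowledge of the data and an unlimited range may gain nothing.

**Theorem 3.** *For every $N\ge3$ there are $n=4N$ samples in $\mathbb R^{2N}$, with equal norms and balanced classes, and a number $\kappa^\circ=\log n-\log\log n+O(1)$, such that the following holds for the two-layer network with four hidden units.*

1. *For every $w\in\mathbb R^n_{>0}$,*
$$\liminf_{\lambda\to0}\Lambda\operatorname{gap}(\theta_\lambda(w))\ \ge\ \lim_{\lambda\to0}\Lambda\operatorname{gap}(\theta_\lambda(\mathbf 1))=\kappa^\circ .$$
2. *There are $N^2$ distinct max-margin classifiers. For any $M>1$, each is the limit of the normalized minimizers for some $w\in[1/M,M]^n$.*

*Conversely, $\limsup_{\lambda\to0}\Lambda\operatorname{gap}(\theta_\lambda(\mathbf 1))\le\log n$ for every architecture and every dataset it separates.*

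In this example the max-margin networks have different duals. The proof shows that weak regularization selects one whose dual *maximizes* $D_{\mathrm{KL}}(p\|w)$. Matching the weights to one solution therefore sends the minimizer to another. The second part shows that the invariance of the margin proved by Xu et al. (2021, Proposition 3) cannot in general be strengthened to invariance of the classifier.

## 5 Extension

**How large can the constant be on regular data?** The bound in Proposition 2(1) is nearly attained at every depth and width.

**Proposition 3.** *Suppose all hidden widths are at least two. For every $p\in\Delta_{n-1}$ there are regular data in $\mathbb R^n$, containing both labels, whose dual is arbitrarily close to $(p,0)$. Consequently, some regular data have*

$$\kappa_M(p^*)\ge\log(n/M^2)-\log\log n-O(1),$$

*where the $O(1)$ term is absolute.*

Small KL divergence is not enough for fast convergence. Give one sample dual mass $1/\log^2n$ and spread the rest evenly. The KL divergence from uniform weights then tends to zero, while $\kappa\sim\log n$.

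**Finding the weights without an oracle.** Compute a global minimizer with uniform weights, replace the weights by $w^\dagger(\pi)$, and repeat. Let $\kappa^{(s)}$ be the mismatch in round $s$. The map $\pi\mapsto\kappa(p^*,w^\dagger(\pi))$ is Lipschitz on $\Delta_n$, so (3) gives

$$\kappa^{(s+1)}\le\kappa_M(p^*)+O(\kappa^{(s)}/\Lambda+\lambda^c).$$

The second round already attains the optimal constant. If $\kappa_M(p^*)=0$, round $s$ has gap $O(\Lambda^{-s})$ for each fixed $s$. The update is a clipped form of the exponential method of multipliers (Tseng and Bertsekas, 1993). Related expansions of exponential penalties are classical for linear programs (Cominetti and San Martín, 1994).

## 6 Discussion

On almost all data, a single explicit quantity describes the leading effect of weights on the regularized margin. In the worst case, weights give no improvement at that order. Our results are asymptotic, with data-dependent constants, and three questions remain.

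1. Theorem 2 bounds a limit superior, whereas Corollary 1 uses a warm start, horizon-dependent weight decay and the best iterate. Can one run of (4) attain $\kappa_M$ at all large times?
2. For $H\ge3$, can $p^*$ be uniform on its support for a set of two-class datasets of positive measure? We exclude this only for $H=2$.
3. Theorem 3 uses limited width. Is there a similar example for arbitrarily wide deep networks?

## A Appendix

### A.1 Supplementary material for Section 2

Each $q_i$ is semialgebraic, locally Lipschitz and $H$-homogeneous. We use four standard facts.

- **T1.** The map $\partial q_i$ is locally bounded, has nonempty convex values, and has a closed semialgebraic graph. Also $\partial q_i(a\theta)=a^{H-1}\partial q_i(\theta)$ for $a>0$, and $\langle g,\theta\rangle=Hq_i(\theta)$ for $g\in\partial q_i(\theta)$ (see Lyu and Li, 2020).
- **T2.** Along an absolutely continuous curve $u$, at almost every time, $(q_i\circ u)'=\langle g,u'\rangle$ for all $g\in\partial q_i(u)$ (Davis et al., 2020).
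- **T3.** Semialgebraic sets admit $C^2$ cell decompositions and semialgebraic selections. Semialgebraic functions are $C^2$ off a nowhere dense set. A semialgebraic set with empty interior is nowhere dense and null.
- **T4.** (Łojasiewicz inequality.) If $d,e\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $e=0$ implies $d=0$, then $d\le Ce^c$ for some $C,c>0$.

For T3 and T4, see Bochnak et al. (1998).

#### A.1.1 Proof for Proposition 1

Take a $C^1$ curve $(b,u,\Gamma,\mu)$ of KKT triples. If $\mu_i>0$ at some time, then $q_i(u)=\Gamma b_i$ at all nearby times. Since $u'\perp u$, T2 and K2 give, almost everywhere,

$$\sum_i\mu_i(\Gamma b_i)'=\Big\langle\sum_i\mu_ig_i,u'\Big\rangle=0.$$

By continuity, it follows that everywhere on the curve

$$(\log\Gamma)'=-\langle\mu,b'\rangle/\langle\mu,b\rangle. \tag{A.1}$$

If infinitely many values $\Gamma$ occurred at one $b$, they would contain an interval. T3 would then give a $C^1$ curve with $b'=0$ and $\Gamma'=1$, contradicting (A.1). So the fibers are finite. By cell decomposition, off a nowhere dense semialgebraic set they are locally given by $C^2$ functions $\Gamma_1>\dots>\Gamma_K$.

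Suppose the set of $b$ admitting a triple with $\Gamma=\Gamma_k(b)$ whose multiplier violates (1) had interior. By T3 we could select such triples in a $C^1$ way on a ball. Applying (A.1) along coordinate lines gives (1), a contradiction. Remove the closures of these sets. On what remains, the multiplier is uniquely determined:

$$\mu^k=\nabla\Gamma_k/\langle\nabla\Gamma_k,\mathbf 1\rangle. \tag{A.2}$$

Removing also the boundaries of the sets $\{\mu_i^k=0\}$ makes the supports locally constant.

Finally, $f$ is positively 1-homogeneous in $x$. Triples at $b'$ for the data $x_i/b_i$ therefore correspond to triples at $(b_ib_i')_i$ for the original data, with new multiplier proportional to $(b_i\mu_i)_i$. Hence each remaining $b$ gives regular data, with dual

$$p_i^*(b)=-b_i\,\partial_i\log\Gamma_1(b). \tag{A.3}$$

For each $K$, regularity is a first-order condition on the data, so it is measurable. Fubini's theorem in polar coordinates gives the last claim. ∎

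### A.2 Supplementary material for Section 3

We start with a comparison of the kind used by Wei et al. (2019). It does not require regularity.

**Lemma A.1.** *Let $u_0$ be a unit vector with $\gamma(u_0)>0$, and let $\theta_0=(\Lambda/\gamma(u_0))^{1/H}u_0$. As $\lambda\to0$, uniformly over $w\in[1/M,M]^n$ and over $\theta$ with $L_\lambda(\theta;w)\le L_\lambda(\theta_0;w)$,*

$$\gamma(\theta)\ge\Lambda-O(\log\Lambda),\qquad\|\theta\|\le(1+o(1))\|\theta_0\|,\qquad\tilde\gamma(\theta)\ge\gamma(u_0)-o(1).$$

*In particular, global minimizers satisfy $\tilde\gamma\to\gamma^*$ and $\gamma^*\|\theta\|^H\sim\Lambda$.*

*Proof.* Since $\ell(z)\le e^{-z}$, we have $L_\lambda(\theta_0;w)\le\lambda(M+\|\theta_0\|^r)$. Thus $\|\theta\|^r\le M+\|\theta_0\|^r$ and $\ell(\gamma(\theta))\le nM\lambda(M+\|\theta_0\|^r)$. These give the first two bounds, which imply the third. For global minimizers, take $u_0$ of maximum margin. ∎

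#### A.2.1 Proof for Theorem 1

We may assume $\gamma_0<\gamma^*$. Write $\rho=\|\theta\|$, $u=\theta/\rho$ and $m=\gamma(\theta)$, so that $m\asymp\rho^H$.

**Step 1: the scale.** By T1, stationarity says that $\|AG-u\|\le\delta$, where

$$G=\sum_i\pi_ig_i,\qquad g_i\in\partial q_i(u),\qquad A=\frac{\rho^{H-r}}{nr\lambda}\sum_iw_i|\ell'(q_i(\theta))|.$$

Since $\langle G,u\rangle=H\sum_i\pi_iq_i(u)\asymp1$, we have $A\asymp1$. Hence $\|P_uG\|=O(\delta)$ and $\lambda\asymp m^{1-r/H}e^{-m}$. As $m\ge1$, this forces $m=\Lambda+O(\log\Lambda)$.

**Step 2: a nearby branch.** Fix a box $B=[1,1+\epsilon]^n$ inside the neighborhood given by regularity. Consider all tuples $(b,u,\Gamma,\pi,(g_i))$ with

$$b\in B,\quad\|u\|=1,\quad\Gamma\ge\gamma_0,\quad q_i(u)\ge\Gamma b_i,\quad\pi\in\Delta_n,\quad g_i\in\partial q_i(u).$$

They form a compact semialgebraic set. On it, define

$$\mathcal E=\Big\|P_u\sum_i\pi_ig_i\Big\|+\sum_i\pi_i\big(q_i(u)-\Gamma b_i\big),\qquad d=\min_k\big(|\Gamma-\Gamma_k(b)|+\|\pi-\mu^k(b)\|\big).$$

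Both functions are continuous and semialgebraic. By regularity, $\mathcal E=0$ implies $d=0$, so T4 bounds $d$ by a constant times a power of $\mathcal E$.

Apply this with $\Gamma=\tilde\gamma(\theta)$ and $b_i=\min\{q_i(\theta)/m,\,1+\epsilon\}$. If $q_i(u)>\Gamma b_i$, then $q_i(\theta)>(1+\epsilon)m$, so $\pi_i=O(e^{-\epsilon m})$. Thus $\mathcal E=O(\delta+e^{-\epsilon m})$. For a small enough $c>0$ and $\xi:=(\lambda+\delta)^c$, we have $e^{-m}=O(\xi)$ and, for some $k$,

$$|\tilde\gamma(\theta)-\Gamma_k(b)|+\|\pi-\mu^k(b)\|=O(\xi). \tag{A.4}$$

**Step 3: the margins of the support vectors.** Let $p=p^k$, let $S$ be its support, and put $\kappa=\kappa(p,w)=O(1)$. By (1) and (A.2), $\Gamma_k$ and $\mu^k$ depend only on $(b_i)_{i\in S}$ within $B$. By (A.4), $\pi_i$ is bounded below on $S$ and is $O(\xi)$ elsewhere.

For $i\in S$, let $a_i=q_i(\theta)-m\ge0$. Since $\pi_i=O(e^{-a_i})$, we have $a_i=O(1)$, and so $b_i=1+a_i/m$. An index attaining $m$ has $\pi_i\ge1/(nM^2)$ and therefore lies in $S$. Hence $\min_Sa_i=0$. Using $|\ell'(z)|=e^{-z}(1+O(e^{-z}))$ and (A.4), we obtain

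$$a_i=\max_{j\in S}\log\frac{\pi_j}{w_j}-\log\frac{\pi_i}{w_i}+O(\xi),\qquad\|\pi-p\|=O(\|a\|/m+\xi).$$

Put $a_i^*=\max_{j\in S}\log(p_j/w_j)-\log(p_i/w_i)$. Then $\|a-a^*\|=O(\|a\|/m+\xi)$. Moreover $a^*\ge0$ and $\langle p,a^*\rangle=\kappa$, so $\|a^*\|=O(\kappa)$. For large $m$ it follows that

$$\|a\|=O(\kappa+\xi),\qquad\langle p,a\rangle=\kappa+O(\kappa/m+\xi).$$

The first estimate proves (3). By (1) and Taylor's theorem,

$$\Gamma_k(b)/\gamma_k=1-\langle p,a\rangle/m+O(\|a\|^2/m^2)=1-\kappa/m+O(\kappa/m^2+\xi).$$

Together with (A.4) and Step 1, this proves (2).

Global minimizers are 0-stationary and satisfy the hypotheses by Lemma A.1. Their normalized margin tends to $\gamma_1$, so (2) forces $k=1$. ∎

#### A.2.2 Proof for Proposition 2

(1) In the expression $\kappa=\sum_Sp_ia_i^*$, each $a_i^*$ is at least $0$ and at least $\log(p_{\max}/(M^2p_i))$. For $w^\dagger$ we have $p_i/w_i^\dagger=\min\{p_{\max}/M,\,Mp_i\}$, so each $a_i^*$ equals the larger of these two bounds. By Jensen's inequality,

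$$\kappa_M(p)\le\sum_Sp_i\log\big(1+1/(M^2p_i)\big)\le\log(1+n/M^2).$$

(2) The multiplier of $u^*$ is $p^*$. By K1, $w$ is constant on its support.

(3) By K2 and T1, $H\gamma^*u^*=\sum_ip_i^*g_i$. In the last layer this reads $H\gamma^*W_H=\sum_ip_i^*y_ih(x_i)^\top$, where $h\ge0$ is the last hidden layer. If all support vectors had the same label, $f$ would have only one sign and could not separate the data. So the support contains both labels, which gives the first assertion.

Now let $H=2$, and fix $w$ and the input directions. If the mismatch vanished on a nonnull set of scalings $b$, then by T3 the dual would equal a constant $p$ on some ball. By (A.3), $1/\Gamma_1(b)=C\prod_ib_i^{p_i}$ there. The support has at least two elements, so this function is strictly concave in each support coordinate.

On the other hand, $1/\Gamma_1(b)=\min\{\|\theta\|^2:q(\theta)\ge b\}$. Fix the output signs and the activation pattern, and absorb the output magnitudes into the hidden weights $v_j$, as in Pilanci and Ergen (2020). The problem becomes minimization of $2\sum_j\|v_j\|$ under constraints linear in $(v,b)$. Thus $1/\Gamma_1$ is a minimum of finitely many convex semialgebraic functions. It is therefore convex on a smaller ball, a contradiction. Fubini's theorem finishes the proof. ∎

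#### A.2.3 Proof for Corollary 1

By T2, $\frac d{dt}L_\lambda=-\|\dot\theta\|^2$ almost everywhere. Lemma A.1 therefore applies along the flow, giving $\|\theta\|^H\asymp\Lambda$ and $\tilde\gamma\ge\gamma(u_0)-o(1)$. At some $t\le T$, the subgradient $-\dot\theta$ satisfies $\|\dot\theta\|^2\le L_\lambda(\theta_0;w)/T$. That point is $\delta$-stationary with

$$\delta\le\Lambda^{O(1)}(\lambda T)^{-1/2}\le T^{-\zeta/3}.$$

Theorem 1 applies, and $k=1$ because $\gamma(u_0)>\gamma_2$. ∎

#### A.2.4 Proof for Theorem 2

We may assume the limit superior is finite, so that $\tilde\gamma(\theta_t)\to\gamma^*$. Define $\rho_t,u_t,m_t,\pi_t,G_t$ as in A.2.1, using the weights $w^{(t)}$. Write $p=p^*$ and let $S$ be its support.

**Step 1: the time scale.** The update is $\theta_{t+1}=(1-\nu_t)\rho_t(u_t+h_tG_t)$, where $G_t$ is bounded and $0<h_t=O(\rho_t^{H-2}e^{-m_t})\to0$. Since $\rho_{t+1}\le\rho_t(1+O(h_t))$ and $\rho_t\to\infty$, we have $\sum_th_t=\infty$.

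Let $R_t=\gamma^*\rho_t^H\sim m_t$ and fix $\beta\in(0,1)$. For large $t$ we have $R_{t+1}\le R_t+e^{-\beta R_t}$, and hence $e^{\beta R_{t+1}}\le e^{\beta R_t}+2$. As $\beta$ is arbitrary,

$$m_t\le(1+o(1))\log t. \tag{A.5}$$

**Step 2: the gradient shares average to the dual.** We claim that

$$\limsup_t\langle v,\pi_t-p\rangle\ge0\qquad\text{for every }v\in\mathbb R^n. \tag{A.6}$$

As in Schechtman and Schreuder (2025), we pass to a limiting flow on the sphere. We have $u_{t+1}=u_t+h_tP_{u_t}G_t+O(h_t^2)$. Give step $t$ duration $h_t$, interpolate $u_t$ linearly, and hold the other quantities constant during each step.

Take windows of length one moving to infinity. Along a subsequence, the curves converge uniformly to a Lipschitz curve $u$, and the bounded functions $(\pi_i,\pi_ig_i)$ converge weakly in $L^2$. The sets $\{(s,sg):0\le s\le1,\ g\in\partial q_i(u)\}$ are compact, convex and upper semicontinuous in $u$. By Mazur's lemma, the weak limits have the form $(\bar\pi_i,\bar\pi_i\bar g_i)$ with $\bar g_i\in\partial q_i(u)$ almost everywhere. Thus

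$$\bar\pi\in\Delta_n,\qquad u'=P_u\sum_i\bar\pi_i\bar g_i,\qquad\gamma(u)\equiv\gamma^*.$$

Since $ze^{-z}$ is bounded for $z\ge0$, we have $\pi_{i,t}(q_i(u_t)-\gamma(u_t))=O(\rho_t^{-H})$. So at almost every time with $\bar\pi_i>0$, the function $q_i\circ u$ equals its lower bound $\gamma^*$ and has derivative zero. By T2,

$$\|u'\|^2=\sum_i\bar\pi_i(q_i\circ u)'=0.$$

Hence $(u,\gamma^*,\bar\pi)$ is a KKT triple at $\mathbf 1$ almost everywhere, and regularity gives $\bar\pi=p$. The window averages of $\pi_t$ converge to $p$, which proves (A.6).

**Step 3: unequal shares require unequal margins.** We drop the index $t$ and put $a_i=q_i(\theta)-m$. For a constant $A$, let $b_i=1+\min\{a_i,A\}/m$. Then $q_i(u)\ge\tilde\gamma(\theta)b_i$, so $\tilde\gamma(\theta)\le\Gamma_1(b)$. By (1),

$$m\operatorname{gap}(\theta)\ge\sum_{i\in S}p_i\min\{a_i,A\}-o(1).$$

The left side is bounded, by (A.5). Choosing $A$ large therefore shows that eventually $a_i<A$ for all $i\in S$. In particular, $\pi_i$ is bounded below on $S$.

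Fix $j\in S$ and a nonempty $J\subseteq S$. For $i\in J$ we have $a_i\ge a_i-a_j=\log\frac{w_i\pi_j}{w_j\pi_i}+o(1)$. By Jensen's inequality,

$$m\operatorname{gap}(\theta)\ge\sum_{i\in J}p_i\log\frac{w_ip_j}{w_jp_i}+p(J)\log\frac{\pi_j/p_j}{\pi(J)/p(J)}-o(1).$$

By (A.6) and the lower bound on the shares, the second term has nonnegative limit superior.

For arbitrary weights, choose $j$ maximizing $p_j$ and $J=\{i\in S:M^2p_i<p_j\}$. The first term is then at least $\kappa_M(p)$ at every step. If $J$ is empty, then $\kappa_M(p)=0$ and there is nothing to prove. If the weights converge to $w$, choose $j$ maximizing $p_j/w_j$ and $J=S$. The first term then tends to $\kappa(p,w)$. In both cases (A.5) completes the proof. ∎

### A.3 Supplementary material for Section 4

#### A.3.1 Proof for Theorem 3

**Step 1: the data.** Put $\epsilon=(\log N)/N$ and $D=\epsilon N+4$. Let $V$ be the $N$-dimensional space of sequences $(v_j)_{j\in\mathbb Z/2N}$ with $v_{j+N}=-v_j$, equipped with the Euclidean norm

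$$\|v\|^2=\epsilon\sum_{j=1}^Nv_j^2+\sum_{j=1}^N(v_j-v_{j+1})^2 .$$

Define $z_j\in V$ by $\langle v,z_j\rangle=v_j$. Then $z_{j+N}=-z_j$, and all $z_j$ have the same norm because the shift is an isometry. In $V\times V\cong\mathbb R^{2N}$, the positive samples are $(z_j,0)$ and the negative samples are $(0,z_j)$.

**Step 2: the separating networks.** Write $f=\sum_{k=1}^4\alpha_k\sigma(\langle\omega_k,x\rangle)$, so that $\|\theta\|^2\ge2\sum_k\|\alpha_k\omega_k\|$. Each class contains an antipodal pair. A separating network therefore has exactly two units of each output sign.

Let $v,v'\in V$ be the first components of $\alpha_k\omega_k$ for the two positive units. The margin of $(z_j,0)$ is at most $\sigma(v_j)+\sigma(v'_j)$. Applying this to $j$ and $j+N$ shows that $v_j$ and $v_j'$ have opposite signs and absolute values at least $\gamma(\theta)$.

The sequence $s=\operatorname{sign}v$ changes sign an odd number $\nu$ of times per half-period. Hence

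$$\|v\|^2,\ \|v'\|^2\ge\gamma(\theta)^2(\epsilon N+4\nu).$$

The same holds for the negative class, with a sign sequence $s'$. It follows that $\gamma^*=1/(8\sqrt D)$, and that every network with sufficiently small gap has $\nu=1$ in both classes. The equality cases are the functions

$$f(x,x')=\gamma^*\big(|\langle s,x\rangle|-|\langle s',x'\rangle|\big). \tag{A.7}$$

Up to sign, there are $N$ choices for each of $s$ and $s'$. They give $N^2$ distinct classifiers. For instance, two nonparallel choices of $s$ are distinguished by taking $x$ orthogonal to exactly one of them and $x'$ small and generic.

**Step 3: their duals.** When $\nu=1$, each class is divided into two arcs of $N$ consecutive samples. Let $E$ be the set of eight arc endpoints. We call $E$ the *type* of the network, and define the probability vector

$$p_i^E=\frac{\epsilon+2\cdot\mathbf 1[i\in E]}{4D}.$$

We have $\|s\|^2=D$ and $\langle s,v\rangle=4D\sum_{j:s_j=1}p_j^Ev_j$. Applying Cauchy–Schwarz to each of the four units and summing shows that every network of type $E$ satisfies

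$$\langle p^E,q(\theta)\rangle\le\gamma^*\|\theta\|^2. \tag{A.8}$$

Conversely, given $b>0$, let each unit interpolate $b$ on its arc and vanish on the other class, and balance the two layers. This network has margins exactly $b$. The resulting function $\Psi_E(b)=\gamma^*\|\theta\|^2$ is smooth and 1-homogeneous, with $\Psi_E(\mathbf 1)=1$ and $\nabla\Psi_E(\mathbf 1)=p^E$.

**Step 4: which type is selected.** Fix $w>0$, and put

$$K_E=\sum_ip_i^E\log(p_i^E/w_i),\qquad a_i^E=\log(w_i/p_i^E)+K_E .$$

Then $\langle p^E,a^E\rangle=0$, $\sum_iw_ie^{-a_i^E}=e^{-K_E}$, and $-\min_ia_i^E=\kappa(p^E,w)$.

Let $\theta$ be a global minimizer and $R=\gamma^*\|\theta\|^2$. By Lemma A.1, $R\sim\Lambda$, all margins tend to infinity, and $\theta$ has some type $E$ when $\lambda$ is small.

For any type $E'$, we have $\Psi_{E'}(R\mathbf 1+a^{E'})=R+O(1/R)$. Rescaling gives a competitor with the same norm as $\theta$ and with margins $R+a_i^{E'}+O(1/R)$. Put $d=q(\theta)-R\mathbf 1-a^E$. Comparing losses, and using $\ell(z)\sim e^{-z}$, yields

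$$e^{-K_E}\sum_ip_i^Ee^{-d_i}\le(1+o(1))\,e^{-\max_{E'}K_{E'}}.$$

By (A.8), $\langle p^E,d\rangle\le0$. Therefore

$$\sum_ip_i^Ee^{-d_i}\ge1+\sum_ip_i^E\big(e^{-d_i}-1+d_i\big),$$

and every term of the last sum is nonnegative. There are finitely many types, so $E$ maximizes $K_E$ for small $\lambda$, and $d\to0$. Consequently,

$$\Lambda\operatorname{gap}(\theta)=\kappa(p^E,w)+o(1).$$

**Step 5: no weights help.** Maximizing $K_E$ is the same as minimizing $\bar l_E:=\frac18\sum_{i\in E}\log w_i$. Every sample lies in equally many sets $E$, so the selected type has $\bar l_E\le\bar l:=\frac1n\sum_i\log w_i$. The number $\langle p^E,\log w\rangle$ is a convex combination of $\bar l_E$ and $\bar l$, and is thus at least $\bar l_E$. Bounding the maximum in $\kappa$ from below by the average over $E$ gives

$$\kappa(p^E,w)\ge\kappa(p^E,\mathbf 1)+\langle p^E,\log w\rangle-\bar l_E\ge\kappa(p^E,\mathbf 1).$$

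The right side is the same for all types, and equals

$$\kappa^\circ=\frac{\epsilon(N-2)}{\epsilon N+4}\log\Big(1+\frac2\epsilon\Big)=\log n-\log\log n+O(1).$$

This proves part 1.

For part 2, set $w_i=1/M$ on a chosen $E$ and $w_i=1$ elsewhere. Then $E$ is the unique selected type. Every limit point of the normalized minimizers has maximum margin and type $E$, so it computes the corresponding function (A.7).

For the converse, take any architecture and separable data. Comparing $\theta=\theta_\lambda(\mathbf 1)$ with a max-margin network of equal norm gives $\ell(\gamma(\theta))\le n\ell(R)$, where $R=\gamma^*\|\theta\|^H\sim\Lambda$. Hence $R\operatorname{gap}(\theta)=R-\gamma(\theta)\le\log n+o(1)$. ∎

### A.4 Supplementary material for Section 5

#### A.4.1 Proof for Proposition 3

Take $x_i=e_i$, with $y_i=1$ for $i<n$ and $y_n=-1$, and write $b=(b',s)$. For a network of unit norm, the vector of outputs on these inputs has norm at most $\prod_h\|W_h\|_F\le H^{-H/2}$. In the other direction, use two disjoint balanced paths through the network, one for each class. Together these give

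$$H^{-H/2}\big(\|b'\|^{2/H}+s^{2/H}\big)^{-H/2}\le\Gamma_1(b',s)\le H^{-H/2}\|b'\|^{-1}. \tag{A.9}$$

For almost every $b'$, Proposition 1 gives regular data for all but finitely many $s$. The dual $p^*(b',s)$ is bounded and semialgebraic in $s$, so it has a limit as $s\to0$.

The function $\log\Gamma_1$ is Lipschitz in $\log b$. By (A.3), its weak partial derivatives in these coordinates are $-p_i^*$. By (A.9) and dominated convergence, the limit of $p_i^*(b',s)$ is therefore $b_i^2/\|b'\|^2$ for $i<n$ and almost every $b'$. These limits sum to one and are dense in $\Delta_{n-1}$, which proves the first claim.

For the second, let $p$ have one entry $\beta=1/\log n$ and $n-2$ equal remaining entries. For large $n$,

$$\kappa_M(p)=(1-\beta)\log_+\frac{\beta(n-2)}{(1-\beta)M^2}\ge\log\frac n{M^2}-\log\log n-O(1).$$

Since $\kappa_M$ is continuous on $\Delta_n$, the same bound holds for all sufficiently close duals. ∎
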